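# On the Limits of Local Minima of Neo-Hookean Barrier Functionals under Grid Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract**—The points at which descent methods for barrier functionals can stop are studied as the grid is refined, in two and three dimensions. For a neo-Hookean energy with a logarithmic barrier and a compact set $K$ of matrices with positive determinant, a periodic quasi-uniform family of grids on the cube is constructed. On this family, every $C^1$ diffeomorphism that fixes the boundary and has its gradient in $K$ is a uniform limit of discrete local minimizers with uniformly bounded distortion and uniformly positive Hessians. Under a convexity condition satisfied by the usual volumetric terms, limits of stationary points of bounded distortion on shape-regular grids obey the constitutive law as a matrix inequality. Conversely, every such diffeomorphism, together with a continuous equilibrated stress satisfying the strict inequality, is a limit of stationary points on suitable grids.

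**Keywords:** finite deformation elasticity, barrier functionals, local minima, finite elements, h-principle.

## 1. INTRODUCTION

Consider the discrete stored-energy functional

$$\Phi(x)=\sum_T \operatorname{vol}(T)\,\varphi(\nabla x|_T). \tag{1}$$

The sum runs over the cells of a *grid*, that is, a conforming simplicial partition of a convex polytope in $\mathbb R^d$, $d=2$ or $3$. The deformation $x(\xi)$ is continuous, affine on each cell, and prescribed on the boundary. It is *feasible* if its gradients lie in the set $\mathbb M_+$ of matrices with positive determinant. We call a stationary point of $\Phi$ *stable* if its Hessian with respect to the interior nodes is positive definite.

Garanzha and Kaporin [1] proved that, on a fixed grid, a gradient method remains feasible and drives $\nabla\Phi$ to zero. They left grid refinement aside. The refinement problem is usually posed for global minimizers, but their method guarantees only stationarity. We therefore ask: *which deformations are limits of the points at which this method can stop?*

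Our main result concerns the densities

$$\varphi(A)=\tfrac12|A|^2+\Gamma(\det A),\qquad \Gamma(t)=\gamma(t)-\kappa\log t, \tag{2}$$

where $|A|$ is the Euclidean norm, $\kappa>0$, and $\gamma\ge0$ is smooth and convex on $\mathbb R$. Up to a factor, these include function (10) of [1], its neo-Hookean example $\gamma=c_1t^2$, and the corresponding planar Mooney–Rivlin energy.

Take the identity as boundary data. By Jensen's inequality, the identity is then the only global minimizer of (1), (2). For star-shaped bodies, it is also the only classical equilibrium [2] (see [3] for weaker solutions). Near a smooth stable equilibrium, finite element solutions converge to it (see [4]). One might expect uniformly stable discrete solutions of bounded distortion to have no other limit.

We show that they can have any limit within a prescribed distortion bound. For each compact $K\subset\mathbb M_+$, there is one periodic family of grids on the cube on which such solutions approach every $C^1$ diffeomorphism that fixes the boundary and has its gradient in $K$ (Theorem 3). Theorem 4 describes what remains of the equations in the limit. The construction starts from a grid with four interior nodes, which has a false minimum for every continuous coercive barrier density (Theorem 1).

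In the continuum, irregular equilibria and weak local minimizers are known for specially constructed integrands [5–7]; see [8] for a recent account. Those maps solve the equations exactly, whereas our limits in general do not solve them at all. Bing and Starbird [9] found triangulations of nonconvex polygons with disconnected feasible sets. For convex polygons, the feasible set is connected [10], so the obstacle must come from the energy. We are not aware of an earlier description of the limits of discrete local minima.

Two ideas are borrowed. The stiffness of flat cells is the effect behind the maximum angle condition [11]. The replacement of an equation by an inequality with a Reynolds stress follows the notion of a subsolution in fluid dynamics [12].

## 2. A GRID WITH FOUR INTERIOR NODES

### 2.1. The Model Grid

Let $L\ge21$, and set

$$a=(-3,4),\quad b=(-3,-4),\quad c=(0,-L),\quad v=(-2,-2),\quad w=(2,1).$$

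A prime denotes reflection in the origin. The convex hexagon $abca'b'c'$ is divided into the six triangles in the table below and their reflections. The interior nodes are $v,w,v',w'$. For $d=3$, we join all twelve triangles to both points $\pm e_3$. In either dimension, the resulting grid is denoted by $\mathcal H$.

Let $Z^*$ be the odd deformation that fixes the boundary and satisfies $Z^*(v)=(-2,2)$ and $Z^*(w)=(-2,1)$. It is feasible, as the doubled oriented areas show:

| Triangle | $abv$ | $bwv$ | $vwv'$ | $avw'$ | $bcw$ | $ca'w$ |
|---|---|---|---|---|---|---|
| In $\mathcal H$ | 8 | 5 | 4 | 1 | $5L-5$ | $L+11$ |
| Under $Z^*$ | 8 | 1 | 4 | 5 | $L+11$ | $5L-5$ |

Cells containing $c$ or $c'$ are called *long*. Each has exactly one interior node, $w$ or $w'$. The other cells do not depend on $L$. We write $\lambda_z$ for the nodal basis function of a node $z$, and $D_\delta$ for the matrix that multiplies the first coordinate by $\delta$.

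### 2.2. The Case of an Arbitrary Barrier Density

**Theorem 1.** *Let $\varphi\ge0$ be continuous on $\mathbb M_+$, with sublevel sets that are compact in $\mathbb M_+$. For suitable $\delta$ and $L$, functional (1) on $D_\delta\mathcal H$ with identity boundary values has a local minimizer whose component in its sublevel set does not contain the identity.*

**Proof.** Let $\delta\le1$ and $x^*=D_\delta Z^*D_\delta^{-1}$. On the long cells at $w$, we have

$$\nabla x^*=I-4e_1(\delta D_\delta^{-1}\nabla\lambda_w)^T.$$

Here $\nabla\lambda_w$ is bounded uniformly in $L$, and the determinant lies in $[1/5,5]$. Thus, $\varphi(\nabla x^*)\le C_0$ on all long cells, with $C_0$ independent of $\delta$ and $L$.

Choose $\delta$ so that $\varphi(A)>3(C_0+1)$ whenever $|A|\ge1/(6\delta)$. Then choose $L$ so large that the mean energy density of $x^*$ is at most $C_0+1$. The set $\mathcal L=\{\Phi\le\Phi(x^*)\}$ is compact.

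Write $x_2(z)$ for the height of the image of a node, and consider the conditions

$$x_2(w)>0>x_2(w'),\qquad x_2(v)>x_2(v'). \tag{3}$$

They hold for $x^*$ and fail for the identity. We show that no point of $\mathcal L$ satisfies their nonstrict version with an equality.

Suppose that $x_2(w)=0$. On the cells over $bcw$, we then have

$$|\partial_1x_2|=\frac{L-4}{(5L-5)\delta}\ge\frac1{6\delta}.$$

These cells fill at least one third of the volume, so $x\notin\mathcal L$. The case $x_2(w')=0$ is symmetric.

Now let $x_2(w)>0>x_2(w')$. In a feasible deformation, each interior node has a strictly higher and a strictly lower neighbor. The boundary neighbors of $w$ have nonpositive heights, so one of $v,v'$ has positive height. Similarly, one of them has negative height. Hence, $x_2(v)\ne x_2(v')$.

Thus, (3) defines an open and closed subset of $\mathcal L$. A minimizer of $\Phi$ on this subset has the required properties. ∎

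In the rest of the paper, $\varphi$ has the form (2).

### 2.3. Affine Boundary Values

Suppose that a grid has a stable stationary point with boundary values $F_0\xi$. By the implicit function theorem, this point continues smoothly to the boundary values $F\xi$ for $F$ near $F_0$. It also continues under small displacements of the nodes. We call this family a *branch at $F_0$* and denote its energy by $E(F)$. The following properties will be used.

1. The affine maps form a branch with energy density $\varphi(F)$. Indeed, $\int\det\nabla x$ depends only on the boundary values, so the second variation in a direction $\psi$ is at least $\int|\nabla\psi|^2$.
2. Since $E(OF)=E(F)$ for rotations $O$ near $I$, the matrix $F^{-1}DE(F)$ is symmetric.
3. Stationarity gives $DE(F)=\int D\varphi(\nabla x)$.
4. A homothety of the grid with ratio $\rho$ multiplies $E$ by $\rho^d$. If grids are glued without creating interior nodes, their branches combine and their energies add.

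### 2.4. The Energy of a Thin Grid

A thin copy of $\mathcal H$ in the state (3) acts as a very stiff spring.

**Lemma 1.** *Let $F_0\in\mathbb M_+$ and $m\in\mathbb R^d\setminus\{0\}$. There exist $L$, $S\in\mathbb M_+$, and $k>0$ such that, for small $\delta>0$, the grid $SD_\delta\mathcal H$ has a branch at $F_0$ whose energy satisfies*

$$\delta E_\delta(F)\to\tfrac k2|Fm|^2\qquad(\delta\to0)$$

*in $C^2$ on a fixed neighborhood of $F_0$.*

**Proof.** *Step 1: the heights.* Call a piecewise affine function on $\mathcal H$ *tied* if it takes equal values at $v,w$ and equal values at $v',w'$. Set $q(g,h)=\int_{\mathcal H}\partial_1g\,\partial_1h$ and $q(g)=q(g,g)$. This form is positive definite on functions vanishing on the boundary.

Let $Y$ minimize $q$ among tied functions with boundary values $\xi_2$. By uniqueness, $Y$ is odd. With $\tau=Y(w)$, we have

$$Y=\xi_2+(\tau+2)(\lambda_v-\lambda_{v'})+(\tau-1)(\lambda_w-\lambda_{w'}).$$

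The long cells contribute $C_L(\tau-1)^2$ to $q(Y)$, where $C_L\to\infty$ as $L\to\infty$. The other cells contribute a nonnegative function of $\tau$ independent of $L$. Comparison with $\tau=1$ shows that $\tau\to1$. We fix $L$ so that $0<\tau<2$.

Put $f=q(Y,\lambda_v)$. Minimality gives $q(Y,\lambda_w)=-f$, and both signs are reversed at the primed nodes. Consequently,

$$6f=q(Y)>0. \tag{4}$$

*Step 2: change of variables.* Normalize $|F_0m|=1$. Choose a rotation $O_0$ with $O_0e_2=F_0m$, and set $S=F_0^{-1}O_0$. Then $Se_2=m$. Factor $FS=OB$, where $O$ is a rotation and $B$ is lower triangular with positive diagonal, and write

$$x(SD_\delta\xi)=OD_\delta Z(\xi).$$

On the boundary, $Z=D_\delta^{-1}BD_\delta\xi$. These data are smooth in $(\delta,F)$, including at $\delta=0$, and they reduce to the identity for $F=F_0$. Define

$$q_\delta(g)=\int_{\mathcal H}|S^{-T}\delta D_\delta^{-1}\nabla g|^2.$$

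This is a polynomial in $\delta$, and $q_0=\alpha q$ with $\alpha=|S^{-T}e_1|^2$. The functional becomes

$$\frac{\Phi}{\delta\det S}=\frac1{2\delta^2}\sum_{i\ge2}q_\delta(Z_i)+\frac12q_\delta(Z_1)+\int_{\mathcal H}\Gamma\Big(\frac{\det\nabla Z}{\det S}\Big). \tag{5}$$

We seek a solution in which the edges $vw$ and $v'w'$ nearly collapse:

$$Z(v)=Z(w)+\delta^2s\,(\omega,1,\zeta),\qquad Z(v')=Z(w')-\delta^2s'(\omega',1,\zeta').$$

Here $s,s'>0$, and third components are omitted if $d=2$. Let $y$ collect the values $Z_i(w),Z_i(w')$ for $i\ge2$. Let $r$ collect $X=Z_1(w)$, $X'=Z_1(w')$, and $s,s',\omega,\omega',\zeta,\zeta'$. Denote by $\bar Z$ the tied map obtained by setting $s=s'=0$.

On cells containing $vw$ or $v'w'$, the Jacobian has the factor $\delta^2s$ or $\delta^2s'$, respectively. Removing this factor gives the *reduced* Jacobian. On the other cells, we use this term for the Jacobian itself. Then (5) equals

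$$\delta^{-2}Q(y;\delta,F)+G(y,r;\delta,F)+\text{const}\cdot\log\delta,\qquad Q=\tfrac12\sum_{i\ge2}q_\delta(\bar Z_i). \tag{6}$$

The function $G$ is smooth, including at $\delta=0$, wherever $s,s'$ and all reduced Jacobians are positive.

*Step 3: the limit problem.* Let $(\delta,F)=(0,F_0)$. The strictly convex quadratic $Q$ is minimal at the point $y_0$ where $\bar Z_2=Y$ and $\bar Z_3=\xi_3$. Since $\partial_1\xi_3=0$, we obtain

$$G(y_0,r)=\alpha f(s+s')-\kappa V\log(ss')+G_1,$$

where $V$ is the volume of the cells containing $vw$, and $G_1$ does not depend on $s,s'$. By (4), there is a nondegenerate minimum in $s,s'$.

First put $\zeta=\zeta'=0$. Up to positive factors, the reduced Jacobians, in the order of the table, are

$$\begin{gathered}
X+3,\qquad X+3-(\tau+4)\omega,\qquad X'-X+2\tau\omega,\\
(4-\tau)(X'+3)-(4+\tau)(X+3),\\
(L-4)(X+3)+3(\tau+4),\qquad 3(L+\tau)-(L-4)X.
\end{gathered} \tag{7}$$

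For the reflected cells, replace $(X,X',\omega)$ by $(-X',-X,\omega')$.

These twelve affine functions are positive at $(X,X',\omega,\omega')=(-2,2,0,0)$. Their positivity defines a bounded polytope: the first and sixth bound $X$, and the second and third bound $\omega$. On this polytope, $G_1$ is a convex function plus a logarithmic barrier for each of the twelve functions. It therefore has a unique minimum, with positive definite Hessian. By symmetry, $X'=-X$ at the minimum. The fourth function in (7) then gives

$$-8X-6\tau>0. \tag{8}$$

For $d=3$, the variable $\zeta$ enters only the pairs of tetrahedra over $bwv$ and $vwv'$. The reduced Jacobians of such a pair are proportional to $\ell\pm\mu\zeta$, where $\ell$ is the corresponding function in (7). The pair contributes a positive multiple of $-\log(\ell^2-\mu^2\zeta^2)$.

At $\zeta=0$, the first and mixed derivatives of this term involving $\zeta$ vanish, and its second derivative in $\zeta$ is $2\mu^2/\ell^2$. For $bwv$, a direct calculation gives $\mu=3\tau-4X$, which is positive by (8). The same holds for $\zeta'$. Thus, in both dimensions, $G(y_0,\cdot)$ has a stationary point with $G_{rr}>0$.

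*Step 4: positive $\delta$.* The stationarity equations for (6) are

$$Q_y+\delta^2G_y=0,\qquad G_r=0.$$

At the point just found, their Jacobian is block triangular with diagonal blocks $Q_{yy}>0$ and $G_{rr}>0$. They therefore have a solution smooth in $(\delta,F)$ near $(0,F_0)$. For small $\delta>0$, it is feasible. It is also stable, because the Hessian of (6) has diagonal blocks $\delta^{-2}Q_{yy}+O(1)$ and $G_{rr}$, and bounded off-diagonal blocks.

By (6), $\delta E_\delta/\det S$ converges in $C^2$ to $\min_yQ(y;0,F)$. At $\delta=0$, the boundary values of $Z_i$, $i\ge2$, are $B_{i2}\xi_2+B_{i3}\xi_3$. The tied minimizer is therefore $B_{i2}Y+B_{i3}\xi_3$. Hence,

$$\min_yQ=\tfrac\alpha2q(Y)|Be_2|^2=\tfrac\alpha2q(Y)|Fm|^2.\qquad ∎$$

## 3. SUBDIVISION OF A CELL

### 3.1. Removal of Boundary Nodes

The next lemma replaces a prescribed boundary node by a free node held in place by flat cells.

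**Lemma 2.** *Let a grid of a convex polytope $\Pi$ have a node $z$ in the relative interior of an edge of $\Pi$. For small $\eta>0$, there is a grid of $\Pi$ with the same nodes, except that $z$ is replaced by an interior node at distance $O(\eta)$ from it. Each branch of the old grid gives, for small $\eta$, a branch of the new grid. Its energy is smooth in $(\eta,F)$ up to $\eta=0$, where it equals the old energy.*

*If the nodes depend smoothly on parameters, with boundary nodes staying on the same faces of $\Pi$, these assertions hold jointly and locally in the parameters.*

**Proof.** Let $z_\pm$ be the neighbors of $z$ on the edge. If $d=2$, replace the two boundary segments at $z$ by $z_-z_+$. If $d=3$, then in each of the two facets containing $z$, the boundary triangles at $z$ form a simple polygon with side $z_-z_+$. Triangulate these polygons by diagonals without using $z$.

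Move $z$ to $z+\eta\nu$, where $\nu$ points into the interior of $\Pi$, and join it to the new boundary faces. The new cells fill the space vacated by the old ones, so we obtain a grid of $\Pi$.

Write the image of the moved node as $F(z+\eta\nu)+\eta g$, where $g\in\mathbb R^d$. The $i$th new cell has volume $\eta\alpha_i$ with $\alpha_i>0$. The gradient on it is $F+gn_i^T$, where $n_i$ is the normal to its boundary face scaled so that $n_i\cdot\nu=1$. Denoting the old unknowns by $y$, we have

$$\Phi=\Psi(y,\eta g;\eta,F)+\eta\,\Theta(g;F),\qquad \Theta=\sum_i\alpha_i\varphi(F+gn_i^T).$$

Here $\Psi$ is the energy of the old cells, and $\Psi(y,0;0,F)$ is the old functional. The stationarity equations are

$$\Psi_y=0,\qquad \partial_2\Psi+\Theta_g=0,$$

where $\partial_2$ is the derivative in the second argument.

The determinants in $\Theta$ are affine in $g$. Hence, $\Theta$ has a convex domain containing $0$, and $\Theta_{gg}>0$. It tends to infinity at the boundary of this domain and grows at least quadratically. Thus, $\Theta_g$ maps the domain onto $\mathbb R^d$.

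At $\eta=0$, the equations are therefore solved by the old branch and a unique $g$. Their Jacobian is block triangular with diagonal blocks $\Psi_{yy}>0$ and $\Theta_{gg}>0$. The implicit function theorem gives a solution smooth in $\eta$, $F$, and the parameters. In the Hessian of $\Phi$, the Schur complement of $\Psi_{yy}$ is $\eta\Theta_{gg}+O(\eta^2)$. So this solution is stable for small $\eta>0$. ∎

We use Lemma 2 together with the following *extension*. Suppose that a hyperplane cuts $\Pi$ into $\Pi'$ and $\Pi''$, and that $\Pi'$ carries a grid whose only boundary nodes are its vertices. Choose a vertex of $\Pi''$ off the cut. Triangulate the facets of $\Pi''$ not containing this vertex by diagonals, keeping the given triangulation on the cut, and join them to the vertex.

The extension creates no interior nodes, and every branch has gradient $F$ on the added cells. Each boundary node is now a vertex of $\Pi$ or lies inside an edge of $\Pi$. Nodes of the second kind can be removed one at a time by Lemma 2.

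### 3.2. Cells with Prescribed Stresses

An *interior subdivision* of a simplex $\Delta$ is a grid of $\Delta$ whose only boundary nodes are its vertices. For a branch on it, put $W=E/\operatorname{vol}\Delta$.

**Lemma 3.** *Given $\Delta$, $F_0\in\mathbb M_+$, and $m\ne0$, there is an interior subdivision of $\Delta$ with a branch at $F_0$ such that the first and second derivatives of $W(F)-\varphi(F)-\frac12|Fm|^2$ at $F_0$ are as small as desired.*

**Proof.** Take the grid of Lemma 1, and scale it by the factor $\rho$ with $\rho^d=\delta\operatorname{vol}\Delta/k$. For small $\delta$, a translate of it lies in the interior of $\Delta$. Assign the density $\varphi(F)$ to the rest of $\Delta$. The resulting mean density is

$$\varphi(F)+\frac\delta k\big(E_\delta(F)-\operatorname{vol}(SD_\delta\mathcal H)\,\varphi(F)\big).$$

It tends to $\varphi(F)+\frac12|Fm|^2$ in $C^2$ near $F_0$. Fix a small $\delta$.

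Cut $\Delta$ successively by the facet hyperplanes of the small grid. This gives a finite nested sequence of convex polytopes, beginning with $\Delta$ and ending with the small grid. Proceed outward through this sequence, applying the extension and Lemma 2 at each stage. Extensions leave the mean density unchanged. Each application of Lemma 2 changes its derivatives at $F_0$ arbitrarily little. ∎

The stress can now be prescribed exactly, and for several deformations of the same subdivision.

**Theorem 2.** *Let $\Delta$ be a simplex, let $F_1,\dots,F_J\in\mathbb M_+$, and let $\Sigma_1,\dots,\Sigma_J$ be symmetric positive definite matrices. There is one interior subdivision of $\Delta$ that has, for each $j$, a branch at $F_j$ satisfying*

$$DW_j(F_j)=D\varphi(F_j)+F_j\Sigma_j, \tag{9}$$

$$D^2W_j(F_j)[H,H]>D^2\varphi(F_j)[H,H]+\operatorname{tr}(H\Sigma_jH^T)-|H|^2\quad(H\ne0). \tag{10}$$

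*Fix $\Delta$ and $J$, and let the data range over a compact set. Then the subdivisions can be chosen with boundedly many, uniformly nondegenerate cells, and with the gradients of the stable points in a fixed compact subset of $\mathbb M_+$.*

**Proof.** Put $r=d(d+1)/2$. Write $\Sigma_j=\sum_{i=1}^rm_{ji}m_{ji}^T$, where the summands form a basis of the symmetric matrices. For example, apply $\Sigma_j^{1/2}$ to the edge vectors of a suitably scaled regular simplex.

By dividing one edge, split $\Delta$ into $Jr$ simplices $\Delta_{ji}$ of equal volume. Apply Lemma 3 to $\Delta_{ji}$, the matrix $F_j$, and the vector $\sqrt{2Jr}\,m_{ji}$. The resulting density is $\varphi+2Jr\,e_{ji}$, where the first two derivatives of $e_{ji}$ at $F_j$ are close to those of $\frac12|Fm_{ji}|^2$.

Shrink this subdivision toward a vertex of $\Delta_{ji}$ until it occupies the fraction $\theta_{ji}/2$ of the volume, where $0<\theta_{ji}<2$. Then extend it to $\Delta_{ji}$.

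For the $j$th state, use the constructed branches in the shrunken simplices with first index $j$, and the affine branch in all the others. With the nodes on the boundaries of the pieces still prescribed, the mean density is

$$W_j(F,\theta)=\varphi(F)+\sum_i\theta_{ji}e_{ji}(F).$$

Multiplied by $F_j^{-1}$, equations (9) become equations between symmetric matrices:

$$\sum_i\theta_{ji}F_j^{-1}De_{ji}(F_j)=\Sigma_j .$$

The coefficient matrices are close to $m_{ji}m_{ji}^T$. This square linear system is therefore nonsingular, its solution is close to $\theta_{ji}=1$, and (10) holds at the solution.

Now use Lemma 2 to remove the extra boundary nodes of each $\Delta_{ji}$. Then glue these simplices and remove the nodes on the divided edge of $\Delta$. Each removal perturbs all the functions $W_j(F,\theta)$ smoothly in $\eta$, and $F^{-1}D_FW_j$ remains symmetric. After each removal, the implicit function theorem restores (9) by a small change of $\theta$. It also preserves the invertibility of the Jacobian in $\theta$ and the strict inequality (10). Finitely many removals give the desired subdivision.

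For the final subdivision, the same theorem solves (9) for all nearby data by a continuous change of $\theta$. The uniform bounds follow by taking a finite cover. ∎

## 4. REFINEMENT OF THE GRID

Let $\Omega=(0,1)^d$. Denote by $\mathcal D$ the set of orientation-preserving $C^1$ diffeomorphisms of $\bar\Omega$ that equal the identity on $\partial\Omega$. The *coarse grid* consists of the cubes of side $1/n$, each divided into $d!$ simplices according to the order of the coordinates. Every coarse cell has an edge parallel to each axis.

Suppose that each coarse cell $T$ has an interior subdivision. Let $y$ be a feasible coarse deformation, and set $F_T=\nabla y|_T$. On each $T$, let $x$ be a stable point with boundary values $y$, belonging to a branch with density $W_T$.

For a variation $\psi$ on the subdivided grid, let $\bar\psi$ be its coarse interpolant. Then $\psi-\bar\psi$ vanishes on every $\partial T$. Stationarity inside the cells and property 3 of Section 2.3 give

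$$D\Phi(x)[\psi]=\sum_T\operatorname{vol}(T)\,DW_T(F_T):\nabla\bar\psi|_T, \tag{11}$$

where $A:B=\operatorname{tr}A^TB$.

### 4.1. Periodic Grids

**Theorem 3.** *Let $\varphi$ have the form (2), let $d\in\{2,3\}$, and let $K\subset\mathbb M_+$ be compact. There exist a grid $\mathcal T_1$ of the unit cube and constants $C,\beta>0$, depending only on $\varphi$ and $K$, with the following properties.*

*The $n^d$ copies of $\mathcal T_1$ scaled by $1/n$ form a conforming grid $\mathcal T_n$ of the cube. Let $u\in\mathcal D$ have all its gradients in $K$. For all sufficiently large $n$, functional (1) on $\mathcal T_n$ with identity boundary values has at least $2^{d(n-1)^d}$ stationary points $x$ such that*

$$\|x-u\|_\infty\le C/n,\qquad |\nabla x|+|(\nabla x)^{-1}|\le C,$$

*and, for every grid variation $\psi$,*

$$D^2\Phi(x)[\psi,\psi]\ge\beta\int_\Omega|\nabla\psi|^2. \tag{12}$$

**Proof.** Choose an integer $N$ so large that every matrix differing entrywise by at most $3/N$ from a matrix in $K$ belongs to $\mathbb M_+$. Let $\mathcal F$ be the finite set of such matrices with entries in $N^{-1}\mathbb Z$. For $F\in\mathcal F$, put

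$$\Sigma_F=F^{-1}\big(p\operatorname{cof}F-D\varphi(F)\big)=\big(p-\Gamma'(\det F)\big)\det F\,(F^TF)^{-1}-I.$$

Fix $p$ so large that all $\Sigma_F$ are positive definite and the right-hand side of (10) is at least $|H|^2$ for every pair $(F,\Sigma_F)$.

Apply Theorem 2, with this whole list of pairs, to each of the $d!$ coarse simplices of the unit cube. This defines $\mathcal T_1$. Since the subdivisions are interior, $\mathcal T_n$ is conforming. For each coarse cell and each $F\in\mathcal F$, we have a branch with

$$DW(F)=p\operatorname{cof}F,\qquad D^2W(F)[H,H]\ge|H|^2. \tag{13}$$

Define a coarse deformation $y$ as follows. At boundary nodes, set $y=\xi$. At an interior node, choose each coordinate of $y$ in $(Nn)^{-1}\mathbb Z$, within $1/(Nn)$ of the corresponding coordinate of $u$. There are at least $2^{d(n-1)^d}$ choices in all.

The entries of $\nabla y$ are difference quotients along edges parallel to the axes. They belong to $N^{-1}\mathbb Z$ and differ from those of $\nabla u$ by at most $2/N+o(1)$. Thus, all $F_T$ belong to $\mathcal F$ for large $n$. Define $x$ on each coarse cell by the corresponding branch.

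For $\psi$ vanishing on $\partial\Omega$, formulas (11) and (13) give

$$D\Phi(x)[\psi]=p\int_\Omega\operatorname{cof}\nabla y:\nabla\bar\psi=0.$$

The last equality holds because $\int\det\nabla y$ depends only on the boundary values. So $x$ is stationary.

To prove (12), fix $T$ and put $H=\nabla\bar\psi|_T$. Up to a constant, $\psi=\psi^0+\psi^1$ on $T$, where $\psi^0$ is the derivative of the branch in the direction $H$ and $\psi^1$ vanishes on $\partial T$. Differentiating the stationarity equations shows that these two terms are orthogonal for the second variation of the energy $\Phi_T$ of $T$. Hence,

$$D^2\Phi_T[\psi,\psi]=\operatorname{vol}(T)\,D^2W_T(F_T)[H,H]+D^2\Phi_T[\psi^1,\psi^1].$$

By (13) and stability, this is positive unless $\psi$ is constant on $T$. It is therefore at least $\beta\int_T|\nabla\psi|^2$ for some $\beta>0$. Up to translation and scaling, only finitely many cells and branches occur, so $\beta$ can be chosen uniformly. Summation gives (12).

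The same finiteness bounds $\nabla x$ and its inverse. Finally, $x$ and $u$ are uniformly Lipschitz and differ by $O(1/n)$ at the coarse nodes. ∎

**Corollary.** *Consider an iteration for which $\nabla\Phi$ tends to zero and consecutive iterates are joined by a feasible path on which $\Phi$ does not exceed its value at the earlier iterate. If started sufficiently close to a point $x$ of Theorem 3, the iteration converges to $x$.*

**Proof.** The iterates remain in one component of the initial sublevel set. For a start close to the nondegenerate minimum $x$, this component is compact and contains no other stationary point. ∎

These two properties of the iteration are the ones established for the gradient method in Theorems 3 and 4 of [1].

### 4.2. The Limit Equations

For a deformation $u$ and a stress field $P$, define

$$R=\big(P-D\varphi(\nabla u)\big)\nabla u^T.$$

The equations of elastostatics are $\operatorname{div}P=0$ and $R=0$. Below, quasi-uniform grids are understood to be shape-regular as well.

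**Theorem 4.** *Let $\varphi$ have the form (2).*

*(a) Suppose that $t\gamma'(t)$ is convex for $t>0$, as it is for $\gamma=c_1t^2$. Let $x_n$ be stationary points on shape-regular grids of $\Omega$ whose cell diameters tend to zero, with all gradients in a fixed compact subset of $\mathbb M_+$. If $x_n\to u$ uniformly and $D\varphi(\nabla x_n)\to P$ weakly\* in $L^\infty$, then $\operatorname{div}P=0$, and $R$ is symmetric positive semidefinite almost everywhere.*

*(b) Let $u\in\mathcal D$, and let $P$ be continuous on $\bar\Omega$ with $\operatorname{div}P=0$ in the sense of distributions. Suppose that $R$ is symmetric positive definite on $\bar\Omega$. Then $(u,P)$ is a limit as in (a) of stationary points with identity boundary values, on a quasi-uniform family of grids depending on $u$ and $P$.*

**Proof.** (a) We use the div–curl argument. Put $P_n=D\varphi(\nabla x_n)$, and let $\chi\in C_c^\infty(\Omega)$. Testing the discrete equations with the interpolant of $\chi$ gives $\operatorname{div}P=0$.

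The second derivatives of $\chi x_n$ are uniformly bounded inside the cells. By shape regularity, interpolation changes the gradient of $\chi x_n$ by a uniformly vanishing amount. Testing with each component of this interpolant yields

$$\lim\int\chi P_n\nabla x_n^T=-\int(P\nabla\chi)u^T=\int\chi P\nabla u^T.$$

On the other hand,

$$D\varphi(A)A^T=AA^T+\big(t\gamma'(t)-\kappa\big)I,\qquad t=\det A.$$

This matrix is symmetric, and its quadratic form at any fixed vector is convex in $(A,t)$. The pairs $(\nabla x_n,\det\nabla x_n)$ converge weakly\* to $(\nabla u,\det\nabla u)$ (see [13]). Weak lower semicontinuity, applied with $\chi\ge0$, proves the assertion.

(b) The Cauchy stress

$$\sigma=\big(P\nabla u^T/\det\nabla u\big)\circ u^{-1}$$

is continuous and symmetric. By a change of variables, it is divergence-free.

Let $y$ be the coarse interpolant of $u$. For large $n$, it is feasible and fixes the boundary, so it is a homeomorphism of $\bar\Omega$ (see [14]). Let $\sigma_T$ be the mean of $\sigma$ over $y(T)$, and put

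$$P_T=\sigma_T\operatorname{cof}F_T,\qquad \Sigma_T=F_T^{-1}\big(P_T-D\varphi(F_T)\big).$$

The matrices $\Sigma_T$ are symmetric and converge uniformly to $(\nabla u)^{-1}R(\nabla u)^{-T}$. For large $n$, the pairs $(F_T,\Sigma_T)$ therefore lie in a fixed compact set of data for Theorem 2 with $J=1$.

That theorem gives quasi-uniform grids and deformations $x_n$ with gradients in a fixed compact subset of $\mathbb M_+$ and with $DW_T(F_T)=P_T$. By (11),

$$D\Phi(x_n)[\psi]=\sum_T\int_{y(T)}\sigma:\nabla(\bar\psi\circ y^{-1})=0.$$

As in Theorem 3, $x_n\to u$ uniformly. The mean of $D\varphi(\nabla x_n)$ over $T$ equals $P_T$, and these means converge uniformly to $P$. Since the stresses are bounded, weak\* convergence follows. ∎

**Remark.** The pattern $\mathcal T_1$ is fixed as $n\to\infty$, but it contains very thin cells, whose angles we have not estimated. Nothing is asserted about standard structured grids. Theorems 2–4 are proved only for the densities (2). For function (9) of [1] and for general Ogden materials, we obtain only Theorem 1. The quasi-isometric function (17) of [1] is not covered.

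## REFERENCES

1. V. A. Garanzha and I. E. Kaporin, "On the Convergence of a Gradient Method for the Minimization of Functionals in Finite Deformation Elasticity Theory and for the Minimization of Barrier Grid Functionals," *Comput. Math. Math. Phys.* **45** (2005).
2. R. J. Knops and C. A. Stuart, "Quasiconvexity and Uniqueness of Equilibrium Solutions in Nonlinear Elasticity," *Arch. Rational Mech. Anal.* **86**, 233–249 (1984).
3. A. Taheri, "Quasiconvexity and Uniqueness of Stationary Points in the Multi-Dimensional Calculus of Variations," *Proc. Am. Math. Soc.* **131**, 3101–3107 (2003).
4. M. Dobrowolski and R. Rannacher, "Finite Element Methods for Nonlinear Elliptic Systems of Second Order," *Math. Nachr.* **94**, 155–172 (1980).
5. S. Müller and V. Šverák, "Convex Integration for Lipschitz Mappings and Counterexamples to Regularity," *Ann. Math.* **157**, 715–742 (2003).
6. J. Kristensen and A. Taheri, "Partial Regularity of Strong Local Minimizers in the Multi-Dimensional Calculus of Variations," *Arch. Rational Mech. Anal.* **170**, 63–89 (2003).
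7. L. Székelyhidi, Jr., "The Regularity of Critical Points of Polyconvex Functionals," *Arch. Rational Mech. Anal.* **172**, 133–152 (2004).
8. A. Guerra and R. Tione, "Stationary Points of Conformally Invariant Polyconvex Energies," arXiv:2606.10586 (2026).
9. R. H. Bing and M. Starbird, "Linear Isotopies in $E^2$," *Trans. Am. Math. Soc.* **237**, 205–222 (1978).
10. E. D. Bloch, R. Connelly, and D. W. Henderson, "The Space of Simplexwise Linear Homeomorphisms of a Convex 2-Disk," *Topology* **23**, 161–175 (1984).
11. I. Babuška and A. K. Aziz, "On the Angle Condition in the Finite Element Method," *SIAM J. Numer. Anal.* **13**, 214–226 (1976).
12. C. De Lellis and L. Székelyhidi, Jr., "The h-Principle and the Equations of Fluid Dynamics," *Bull. Am. Math. Soc.* **49**, 347–375 (2012).
13. J. M. Ball, "Convexity Conditions and Existence Theorems in Nonlinear Elasticity," *Arch. Rational Mech. Anal.* **63**, 337–403 (1977).
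14. Y. Lipman, "Bijective Mappings of Meshes with Boundary and the Degree in Mesh Processing," *SIAM J. Imaging Sci.* **7**, 1263–1283 (2014).
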